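# The Depth at which a Zero-Padded Convolutional Network becomes Fully Connected

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero padding breaks translation equivariance, so a stack of zero-padded convolutions can compute linear maps that are not convolutions. We determine how deep the stack must be to compute all of them. Consider $m$ channels on a $d$-dimensional grid with $N=n^d$ positions, and kernels of a fixed odd side $k\ge3$. Counting parameters shows that at least $(N^2-1)/(k^d-1)$ layers are needed. We prove that $(1+o(1))\,N^2/(k^d-1)$ layers suffice, uniformly in $m$. The representation is exact and real, covers singular maps, and uses no extra channels or positions. For $3\times3$ kernels on $n\times n$ images, the threshold is $n^4/8+O(n^3)$. We also obtain the exact dimension of the function space at every depth outside a lower-order window around the threshold.

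## 1 Introduction

Take a linear network of $3\times3$ convolutions on $n\times n$ images. With circular padding, it computes a convolution however deep it is. With the usual zero padding it need not, and trained networks do use the boundary to infer absolute position (Islam et al., 2020; Kayhan & van Gemert, 2020). At what depth is nothing left of the convolutional constraint?

There is an easy lower bound. With one channel, a layer has nine weights, one of which only rescales the product. The linear maps on images form a space of dimension $n^4$, so about $n^4/8$ layers are necessary.

There are good reasons to doubt that this many suffice. Single-channel layers commute away from the boundary, so redundancies could appear well before depth $n^4/8$. Even without redundancies, a dimension count would give only an open set of real matrices. Moreover, special matrices can need more Toeplitz factors than generic ones (García-Marco et al., 2025).

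We show that the count is nevertheless asymptotically exact, in every dimension, for every odd kernel size and every number of channels.

## 2 Related Work

**Products of Toeplitz matrices.** Ye & Lim (2016) proved that a generic complex $n\times n$ matrix is a product of $\lfloor n/2\rfloor+1$ Toeplitz matrices, and that $2n+5$ factors always suffice. García-Marco et al. (2025) showed that the generic count can fail for $n=3$. Li et al. (2026) give bounds for block-wise Toeplitz factors, again with a factor of about four between the generic and worst cases. Ju & Kim (2026) study exact and border factorization lengths for several matrix structures. Liu et al. (2022) use the Ye–Lim theorem to prove that fixed-width CNNs are universal. The Toeplitz factors in these works correspond to kernels that span the whole signal.

**Expressivity of small kernels.** Zhou (2020) and Han et al. (2023) factor a long filter into short ones. Han et al. represent dense layers in this way, but the signal grows at every layer and is then subsampled. Hwang & Kang (2022) keep the signal size fixed and prove universal approximation for zero-padded networks with sufficiently many hidden channels.

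**Geometry of linear CNNs.** Without padding, the end-to-end map remains a convolution. Kohn et al. (2022, 2024) describe the resulting function spaces for one channel, including their dimension in 1D. Singh et al. (2023) write unpadded multi-channel networks as products of block Toeplitz matrices to bound the Hessian rank. We use the padded version of this representation, and of their factorization of the outer-product Hessian.

**Our contributions.**

1. We determine, including the leading constant, the depth at which a zero-padded linear CNN of fixed size computes every linear map (Theorem 9).
2. We show that, almost up to this depth, the only continuous redundancy in generic weights is a change of channel basis between layers (Theorem 10).
3. We give a degeneration under which a layer writes $k^d-1$ freely chosen matrix blocks, the largest number that counting allows (Propositions 6 and 8).

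The closest work is that of Ye & Lim. Their worst-case bound uses complex, full-length, one-dimensional kernels and exceeds the parameter count by a factor of about four. We are not aware of a published result that attains the count for small kernels at fixed signal size.

## 3 Setup and Background

**Notation.** Let $[n]=\{1,\dots,n\}$. Elements of $[n]$ are *labels*, and elements of $[n]^d$ are *nodes*. We write $E_{ij}$ for a matrix unit indexed by labels or nodes. Fix $d\ge1$ and $k=2b+1\ge3$, and put
$$N=n^d,\qquad \kappa=k^d-1 .$$
Constants in $O(\cdot)$ depend only on $d$ and $k$. Throughout, $n$ is sufficiently large in terms of $d$ and $k$.

**Setting.** Let $\mathcal T$ be the space of real $n\times n$ matrices $(t_{p-q})_{p,q}$ with $t_a=0$ for $|a|>b$. The stride-one, size-preserving, zero-padded convolutional layers with $m$ input and output channels form the space
$$\mathcal C=\mathcal T^{\otimes d}\otimes\mathbb R^{m\times m}\subset\mathbb R^{Nm\times Nm}.$$
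A linear network of depth $L$ computes $T_1\cdots T_L$ with $T_t\in\mathcal C$. Let $L^\star$ be the least $L$ for which every real $Nm\times Nm$ matrix is such a product. Since $I\in\mathcal C$, every larger depth works too.

### 3.1 Background

**The sine basis.** Let $\Delta\in\mathcal T$ have $t_{\pm1}=1$ and all other coefficients zero. Its orthonormal eigenvectors and its eigenvalues are
$$v_i(p)=\sqrt{\tfrac{2}{n+1}}\,\sin\tfrac{\pi ip}{n+1},\qquad x_i=2\cos\tfrac{\pi i}{n+1},\qquad x_1>\dots>x_n .$$
Put $u_i=v_i(1)>0$. **From now on, all matrices are written in this basis along each axis.** This does not change $L^\star$, and it makes $\Delta$ diagonal.

The next lemma is an instance of the classical passage from Toeplitz to Cauchy-like matrices (Gohberg et al., 1995). Its proof is in Appendix A.1.

**Lemma 1.** *For each $T\in\mathcal T$ there are polynomials $f,g$ of degree at most $b-1$ such that, for $i\ne j$,*
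$$T_{ij}=\frac{u_iu_j}{x_i-x_j}\cdot\begin{cases}f(x_i)-f(x_j),& i-j\text{ even},\\ g(x_i)+g(x_j),& i-j\text{ odd}.\end{cases}$$
*Every pair $(f,g)$ occurs. There is also $K\in\mathcal T$ with $K_{ij}=u_iu_j/(x_i-x_j)$ for odd $i-j$, and $K_{ij}=0$ otherwise.*

## 4 A Degeneration Framework for Products of Layers

**Preliminaries.** As in border complexity (Bini et al., 1979; Bringmann et al., 2018), we first allow limits of products. We approximate whole families of matrices at once, so that a fixed-point argument can remove the error at the end.

A continuous matrix-valued family $F(\theta)$ has *cost at most $L$* if, on every compact set of parameters, it is a uniform limit of products $T_1(\theta)\cdots T_L(\theta)$ with continuous $T_t(\theta)\in\mathcal C$. A single matrix is regarded as a constant family. Cost bounds add under multiplication. They are preserved by continuous substitution of parameters and by locally uniform limits.

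**Warmup.** Block-diagonal matrices, with one $m\times m$ block per node, are inexpensive.

**Lemma 2.** *The family of block-diagonal matrices $D$ has cost at most $N$. The approximating products can be chosen to have rank at most $\operatorname{rk}D$.*

*Proof.* Let $H$ be a generic linear combination of the $d$ matrices that apply $\Delta$ along one axis. It is diagonal, with distinct entries $\xi_i$. Put $C_j=D_j/\prod_{l\ne j}(\xi_j-\xi_l)$ and consider
$$\varepsilon^{-1}\prod_j\big((H-\xi_jI)\otimes I_m+\varepsilon I\otimes C_j\big).$$
Its $i$-th block is a product of $C_i$ and the matrices $(\xi_i-\xi_j)I_m+\varepsilon C_j$ for $j\neq i$. This block has rank at most $\operatorname{rk}D_i$ and tends to $D_i$, locally uniformly in $D$. ∎

### 4.1 Walks

Changes of basis between consecutive layers cancel in the product. We let them degenerate, first in one dimension.

Let $P_0,\dots,P_s$ be invertible $n\times n$ matrices depending on $\varepsilon$, which tends to $0$ along a positive sequence. Step $t$ *offers* the matrix $Y$ if
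$$P_{t-1}\,T(\varepsilon)\,P_t^{-1}\longrightarrow Y\qquad\text{for some }T(\varepsilon)\in\mathcal T .$$
The offers of a step form a linear space. The sequence is a *walk* if every step offers $I$.

For example, $P_t=P_{t-1}T$ is a valid step for any invertible $T\in\mathcal T$. In particular, we may repeat a matrix. Multiplying a walk on the left by a constant invertible $G$ conjugates its offers by $G$.

A list of subspaces $\mathcal F_1,\dots,\mathcal F_s$ has *overhead at most $r$* if there is a walk from $I$ to $I$ with $s+r$ steps, of which $s$ marked steps offer $\mathcal F_1,\dots,\mathcal F_s$ in order.

**Lemma 3.**

*(a) For every invertible diagonal $D(\varepsilon)$, there are walks of $n$ steps from $I$ to $D(\varepsilon)$ and from $D(\varepsilon)$ to $I$.*

*(b) If $G$ and $G^{-1}$ are limits of products of $r$ elements of $\mathcal T$, conjugating a list by $G$ adds at most $2r$ to its overhead. For diagonal $G$, one can take $r=n$.*

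*(c) Suppose the lists $(\mathcal F_t^\nu)_{t\le s}$ have overhead at most $r$, and each matrix in a spanning set of $\mathcal F_t$ is a limit of matrices from $\mathcal F_t^\nu$. Then $(\mathcal F_t)_{t\le s}$ has overhead at most $r$.*

**Lemma 4.** *Suppose that for each $a\in[d]$ the list $(\mathcal F^a_t)_{t\le s}$ has overhead at most $r$. Then the family*
$$(Y_1,\dots,Y_s)\mapsto\prod_{t=1}^s(I+Y_t),\qquad Y_t\in\bigotimes_{a=1}^d(\mathbb RI+\mathcal F_t^a)\otimes\mathbb R^{m\times m},$$
*has cost at most $s+dr$.*

Both lemmas are proved in Appendix A.

### 4.2 Using every weight of a layer

A diagonal matrix $D(\varepsilon)$ has *levels* $\ell\in\mathbb Z^n$ and *leading coefficients* $w_i\ne0$ if $D_{ii}=\varepsilon^{\ell_i}(w_i+o(1))$.

Let $\lambda=x_j+\varepsilon^a(c+o(1))$, with $c\ne0$ and an integer $a\ge1$. The step $D\to D(\Delta-\lambda I)$ *raises* the level of $j$ by $a$ and leaves all other levels unchanged.

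If $D'$ has levels $\ell'$ and leading coefficients $w'_j$, then for fixed $T\in\mathcal T$,
$$\varepsilon^{\max\ell'-\min\ell}\,DTD'^{-1}\longrightarrow\sum_{i\in\arg\min\ell}\ \sum_{j\in\arg\max\ell'}\frac{w_iT_{ij}}{w'_j}E_{ij}.\tag{1}$$
Thus a step sees only its lowest rows and highest columns. This lets us address single entries.

**Lemma 5.** *Let $M\le n/2$. Let the labels $i_1,\dots,i_M$ be all equal or all distinct, and let $j_1,\dots,j_M\notin\{i_1,\dots,i_M\}$. Then the list $(\mathbb RE_{i_tj_t})_{t\le M}$ has overhead $O(n)$.*

To reach the parameter count, almost every step must offer $2b$ entries. Formula (1) gives only $2b-1$ off-diagonal directions, because $I$ and $\Delta$ are both diagonal. We recover the last direction by conjugating a long run of steps by a shear that takes one step to switch on and one to switch off.

**Proposition 6.** *Let $1\le h\le n/(8k)$. There are pairwise disjoint label sets $R_1,\dots,R_h$ of size $2b$, and distinct labels $j_1,\dots,j_h$ outside them, such that the $h^2$ spaces*
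$$\operatorname{span}\{E_{ij_p}:i\in R_c\},\qquad (c,p)\in[h]^2,$$
*listed lexicographically, have overhead $O(n)$.*

The proofs are in Appendices B.1 and B.2.

### 4.3 From signals to images

A *line* is a sequence of distinct nodes along which each coordinate is constant or injective. Subsequences of lines are lines. Two sets of nodes are *separated* if they use disjoint labels in every coordinate.

**Lemma 7.** *Let $M\le n/3$.*

*(a) Let $i_1,\dots,i_M$ be a line, and let $j_1,\dots,j_M$ be any nodes outside it. The family $I+\sum_tE_{i_tj_t}\otimes A_t$, with $A_t\in\mathbb R^{m\times m}$, has cost $O(n)$.*

*(b) Let $(i_t)$ and $(j_t)$ be separated lines of length $M$. Applying a matrix from $\mathrm{SL}_2(\mathbb R)$ to every pair $(i_t,j_t)$ has cost $O(n)$.*

*(c) Every permutation matrix of size $Nm$ has cost $O(N)$ after a suitable change of the signs of its entries.*

In $d$ dimensions, Proposition 6 also produces directions such as $E_{ij}\otimes I$. These span only $O(n^2)$ dimensions and would soon be exhausted. We localize each of them to a single entry, and use Lemma 7 to move that entry where it is needed.

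Let $\mathcal A=\{0,\dots,2b\}^d\setminus\{0\}$, so that $|\mathcal A|=\kappa$.

**Proposition 8.** *Let $1\le h\le n/(16\kappa)$. Let $\rho_\alpha$ for $\alpha\in\mathcal A$, and $\gamma_S$ for $\emptyset\ne S\subseteq[d]$, be pairwise disjoint lines of length at most $h$. The family $I+X$, where $X$ ranges over all block matrices supported on*
$$\bigcup_{\alpha\in\mathcal A}\rho_\alpha\times\gamma_{\operatorname{supp}\alpha},$$
*has cost at most $h^2+O(n)$.*

So $h^2+O(n)$ layers can write $\kappa h^2$ arbitrary blocks. The proofs are in Appendices B.3 and B.4.

## 5 Key Results on the Depth Threshold

Put $e(n)=n^{5/3}$ if $d=1$, and $e(n)=n^{2d-1}$ if $d\ge2$. In both cases $e(n)=o(N^2)$.

> **Theorem 9.** *For every $d\ge1$ and odd $k\ge3$, there are $C\ge1$ and $n_0$ such that, for all $n\ge n_0$ and all $m\ge1$,*
> $$\frac{N^2-1}{k^d-1}\ \le\ L^\star\ \le\ \frac{N^2}{k^d-1}+C\,e(n).$$

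The proof is in Appendices C.1 and C.2. We factor the target by Gaussian elimination and tile its two triangular factors using Proposition 8. Brouwer's theorem then makes the representation exact.

**Below the threshold.** Let $\delta_m(L)$ be the generic rank of the Jacobian of $(T_1,\dots,T_L)\mapsto T_1\cdots T_L$. It equals the dimension of the function space.

> **Theorem 10.** *With the constants of Theorem 9, for all $n\ge n_0$ and $m\ge1$,*
> $$\delta_m(L)=\begin{cases}m^2(\kappa L+1),&1\le L\le N^2/\kappa-\kappa Ce(n),\\ m^2N^2,&L\ge N^2/\kappa+Ce(n).\end{cases}$$

The proof is in Appendix C.3. In the first regime, generic fibers have dimension $(L-1)m^2$. This is also the dimension of the orbit under changes of channel basis between layers. By the constant rank theorem, the end-to-end map therefore determines generic weights locally, up to these changes of basis.

**The outer-product Hessian.** For the squared loss, this Hessian is $\mathbf J^\top(I\otimes\Sigma)\mathbf J$, where $\mathbf J$ is the Jacobian above and $\Sigma$ is the uncentered input covariance (cf. Singh et al., 2023). When $\Sigma$ is invertible, its generic rank is $\delta_m(L)$.

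**Non-linear networks.** The standard use of large biases, as in Zhou (2020), transfers the upper bound to ReLU networks.

**Corollary 11.** *On any compact set, a ReLU network on $\mathbb R^{Nm}$ with $\Lambda$ affine layers of width $Nm$ agrees with a ReLU CNN with $m$ channels and $\Lambda L^\star$ layers. At most $\Lambda$ of these layers need a position-dependent bias.*

*Proof.* Factor each weight matrix into $L^\star$ layers. Give all but the last of them a constant bias large enough to keep every pre-activation positive on the compact set. The bias of the last one removes the accumulated offset and adds the original bias. ∎

## 6 Conclusion

For zero-padded linear CNNs, locality and weight sharing cost asymptotically no more depth than the parameter count forces. This is a statement about expressivity: our factorizations are badly conditioned, and we make no claim that training finds them.

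Three questions remain. (a) Is $L^\star-N^2/\kappa$ bounded? (b) How much depth is needed if all partial products must be well conditioned? (c) Does the threshold hold uniformly when $k$ grows with $n$?

## Appendix A: Tools

### A.1 Entries in the sine basis (Lemma 1)

In the pixel basis, all interior terms of the commutator cancel, leaving
$$(\Delta T-T\Delta)_{pq}=\mathbf 1_{q=1}\,t_p+\mathbf 1_{q=n}\,t_{p-n-1}-\mathbf 1_{p=1}\,t_{-q}-\mathbf 1_{p=n}\,t_{n+1-q}.$$
The eigenvector recurrence gives $v_i(p)=u_i\tau_p(x_i)$, where $\tau_p$ is a monic polynomial of degree $p-1$ that does not depend on $i$. Also, $v_i(n+1-p)=(-1)^{i+1}v_i(p)$.

Put $t_\pm(x)=\sum_{a=1}^bt_{\pm a}\tau_a(x)$ and $\sigma=(-1)^{i+j}$. Multiplying the commutator by $v_i^\top$ and $v_j$ gives, in the sine basis,
$$(x_i-x_j)T_{ij}=u_iu_j\big[t_+(x_i)+\sigma t_-(x_i)-t_-(x_j)-\sigma t_+(x_j)\big].$$
Take $f=t_++t_-$ and $g=t_+-t_-$. Every pair occurs because $\tau_1,\dots,\tau_b$ form a basis of the polynomials of degree at most $b-1$.

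For $K$, take $t_{\pm1}=\pm\frac14$ and all other coefficients zero. Then $f=0$ and $g=\frac12$, and the diagonal vanishes by skew-symmetry. ∎

### A.2 Rules for walks (Lemma 3)

(a) Fix $\varepsilon$ and write $D=q(\Delta)$ with $\deg q<n$. The characteristic polynomial $\chi$ of $\Delta$ has $n$ simple real roots. Hence so does $\chi+\eta q$ for small $\eta\ne0$; call its roots $\lambda_t$. Then
$$D=\eta^{-1}\prod_{t=1}^n(\Delta-\lambda_tI).$$
Absorb $\eta^{-1}$ into the first factor. The partial products form a walk from $I$ to $D$. To return, multiply by the factors of $D^{-1}$.

(b) Let $T_1(\varepsilon)\cdots T_r(\varepsilon)\to G$. By adding sufficiently small multiples of $I$, we may assume that the factors are invertible. Their partial products, with the last one replaced by $G$, form a walk from $I$ to $G$.

Follow this by $G$ times the given walk, and then by $G$ times a walk from $I$ to $G^{-1}$. For diagonal $G$, use the factorization in (a).

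(c) Pass to a subsequence on which the positions of the marked steps are fixed, and choose finite spanning sets. For the $\nu$-th walk, choose $\varepsilon$ so small that, at each step, $I$ and the required approximating matrices lie within $1/\nu$ of $P_{t-1}\mathcal TP_t^{-1}$. These choices, indexed by $\nu$, form the required walk. ∎

### A.3 From walks to networks (Lemma 4)

Insert repetitions so that the $d$ walks have the same marked positions and a common length at most $s+dr$. Put $\mathbf P_t=P^1_t\otimes\dots\otimes P_t^d\otimes I_m$.

Consider a marked step $t$. In each coordinate, choose a basis of the required space $\mathbb RI+\mathcal F^a$, together with elements of $\mathcal T$ witnessing that the basis is offered. Extending linearly and tensoring gives a linear map $\Phi_{t,\varepsilon}$ into $\mathcal C$ such that
$$\mathbf P_{t-1}\,\Phi_{t,\varepsilon}(I+Y)\,\mathbf P_t^{-1}\to I+Y,$$
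uniformly for bounded $Y$. At unmarked steps, do the same for $I$ alone.

In the product over all steps, the matrices $\mathbf P_t$ cancel, since the first and last equal $I$. What remains is a product of layers that depend continuously on $(Y_1,\dots,Y_s)$. ∎

## Appendix B: Structure of the Degenerate Layers

### B.1 Single entries (Lemma 5)

**Opposite parity.** Suppose first that every $i_t-j_t$ is odd. By Lemma 3(a), walk to a diagonal matrix in which $i_t$ has level $t$, or level $1$ if the $i_t$ are all equal. Give all other labels level $M+1$. For $t=1,\dots,M$, take the following steps.

1. Raise $j_t$ to level $M+1+t$.
2. Repeat the current matrix. Its unique lowest label is $i_t$ and its unique highest label is $j_t$. Since $K_{i_tj_t}\ne0$, this step offers $E_{i_tj_t}$ by (1).
3. If the row labels are distinct, raise $i_t$ to level $M+1$.

Then return to $I$. The overhead is at most $2n+2M$.

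**Permutations of labels.** By Lemma 4 with $d=m=1$, simultaneous shears on disjoint pairs of opposite parity have cost $O(n)$. Three shears give a signed swap:
$$\begin{pmatrix}1&1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-1&1\end{pmatrix}\begin{pmatrix}1&1\\0&1\end{pmatrix}=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.\tag{2}$$

Disjoint transpositions of odd labels can be performed simultaneously through $(i\,j)=(i\,l)(j\,l)(i\,l)$, using distinct even labels $l$. The same holds with the parities exchanged.

Every permutation is a product of two involutions. Hence every permutation of $[n]$ has a signed version $G$ such that $G$ and $G^{-1}$ have cost $O(n)$.

**General labels.** Since $M\le n/2$, some permutation sends all $i_t$ to odd labels and all $j_t$ to even labels. Apply the first case and conjugate back using Lemma 3(b). Signs do not affect the spaces $\mathbb RE_{ij}$. ∎

### B.2 All weights at once (Proposition 6)

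Choose disjoint sets $R_1,\dots,R_h$ of labels at most $n/2$, each with $b+1$ odd and $b-1$ even labels. Choose a set $J=\{j_0,\dots,j_h\}$ of even labels greater than $n/2$. This is possible because $1\le h\le n/(8k)$. Note that
$$x_i>x_j\qquad\text{for }i\in R_c,\ j\in J.\tag{3}$$

The walk makes $h$ passes. Pass $c$ starts at a diagonal matrix $D$ with the following levels.

| Labels | Level |
|---|---|
| $R_{c'}$ with $c'\ge c$ | $2c'$ |
| $J$ | $2h+2+c$ |
| all others | $2h+2$ |

Lemma 3(a) takes us from $I$ to the start of the first pass, and from the end of the last pass back to $I$.

**Switching on the shear.** Let $w_i$ be the leading coefficients of $D$, and let $a$ be the difference between its highest and lowest levels. By (1), $\varepsilon^aDKD^{-1}\to B$, where $B$ is supported on $R_c\times J$ and $B_{ij}=w_iK_{ij}/w_j$ there. In particular, $B^2=0$.

The move $D\to(I+B)D$ is a valid step, because
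$$D(I+\varepsilon^aK)D^{-1}(I+B)^{-1}\to I .$$

**The run.** Let $\chi_c(x)=\prod_{i\in J\cup R_c}(x-x_i)$. For small $\varepsilon$, the polynomial $\chi_c+\varepsilon$ has the simple real roots
$$\lambda_i=x_i-\varepsilon\big(1/\chi_c'(x_i)+o(1)\big),\qquad i\in J\cup R_c .$$
Multiply the current matrix on the right by the factors $\Delta-\lambda_iI$, one per step. Take $i=j_0,\dots,j_h$ first, and then the labels in $R_c$. Each factor raises its label by one level. Mark the steps for $j_1,\dots,j_h$.

**Switching off the shear.** The run ends at $(I+B)\widetilde D$, where $\widetilde D=D(\chi_c(\Delta)+\varepsilon I)$. This diagonal matrix equals $\varepsilon D$ on $J\cup R_c$, and its other levels are those of $D$. So $R_c$ is still lowest, $J$ is still highest, and $\varepsilon^a\widetilde DK\widetilde D^{-1}\to B$.

The move $(I+B)\widetilde D\to\widetilde D$ is a valid step, because
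$$(I+B)\widetilde D(I-\varepsilon^aK)\widetilde D^{-1}\to(I+B)(I-B)=I .$$
Finally, raise each label of $R_c$ to level $2h+2$. This gives the starting levels of the next pass. Each pass has $4b+3$ unmarked steps.

**What a marked step offers.** Consider the step for $j=j_p$, with $p\ge1$. It goes from $(I+B)D'$ to $(I+B)D''$, where $D''=D'(\Delta-\lambda_jI)$. Put
$$\omega(x)=\prod_{0\le p'<p}(x-x_{j_{p'}}).$$
The lowest labels of $D'$ are those of $R_c$, with leading coefficients $w_i\omega(x_i)$. The highest labels of $D''$ are $j_0,\dots,j_p$. We obtain two kinds of offers.

- For $T\in\mathcal T$, formula (1) gives a matrix $Y_T$ supported on $R_c\times\{j_0,\dots,j_p\}$. Since $BY_T=Y_TB=0$, conjugation by $I+B$ fixes it, so it is offered. Its column $j$ is $\big(w_i\omega(x_i)T_{ij}\big)_{i\in R_c}$, up to a nonzero factor independent of $T$.
- For $T=(x_j-\lambda_j)I$, we have $D'TD''^{-1}\to E_{jj}$. So the step offers $(I+B)E_{jj}(I-B)=E_{jj}+BE_{jj}$. On the rows $R_c$, its column $j$ is a nonzero multiple of $(w_iK_{ij})_{i\in R_c}$.

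We claim that these columns span $\mathbb R^{R_c}$. Divide row $i$ by the nonzero number $w_i\omega(x_i)u_iu_j/(x_i-x_j)$. Since $j$ is even, Lemma 1 gives the following columns, up to nonzero scalar factors.

| Offer | The $b-1$ even rows | The $b+1$ odd rows |
|---|---|---|
| first kind | $f(x_i)-f(x_j)$ | $g(x_i)+g(x_j)$ |
| second kind | $0$ | $1/\omega(x_i)$ |

The polynomial $f-f(x_j)$ is $x-x_j$ times an arbitrary polynomial of degree at most $b-2$. It therefore takes arbitrary values on the even rows.

The linear map $g\mapsto g+g(x_j)$ is injective, so its image is the space of all polynomials of degree at most $b-1$. On the odd rows, these fill the hyperplane on which the $b$-th divided difference vanishes.

The $b$-th divided difference of $1/\omega$ equals $(1/\omega)^{(b)}(\xi)/b!$ for some $\xi$ between the points $x_i$. By (3), $\xi$ lies to the right of all roots of $\omega$. Since $\deg\omega=p\ge1$, the Leibniz rule gives $(-1)^b(1/\omega)^{(b)}(\xi)>0$. The second kind of offer thus lies outside the hyperplane, which proves the claim.

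**Removing the other entries.** For each $i\in R_c$, the step therefore offers a matrix
$$Y=E_{ij_p}+\beta E_{j_pj_p}+Y',$$
with $\beta\in\mathbb R$ and $Y'$ supported on $R_c\times\{j_0,\dots,j_{p-1}\}$.

Let $G_\eta$ be diagonal, with entry $\eta^{p'+1}$ at $j_{p'}$ for $0\le p'\le h$, and entry $1$ elsewhere. As $\eta\to0$,
$$\eta^{p+1}G_\eta YG_\eta^{-1}\to E_{ij_p}.$$
The same $G_\eta$ works for all marked steps. Lemma 3(b) and (c) now give overhead at most $4n+(4b+3)h=O(n)$. ∎

### B.3 Sparse operations (Lemma 7)

Suppose first that $\{i_t\}$ and $\{j_t\}$ are separated. Apply Lemma 5 in each coordinate, and then Lemma 4. Since no column node is a row node,
$$\prod_t(I+E_{i_tj_t}\otimes A_t)=I+\sum_tE_{i_tj_t}\otimes A_t .$$
This proves (a) in the separated case. Part (b) follows, because every element of $\mathrm{SL}_2(\mathbb R)$ is a product of at most four shears.

For general (a), use $3M\le n$ to choose a line $(i'_t)$ separated from all $i_t$ and $j_t$. Conjugate the family with rows $i'_t$ by the signed swap of $(i_t)$ and $(i'_t)$ given by (b). The signs are absorbed into the $A_t$.

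For (c), first let $m=1$. By (2) and the decomposition into two involutions, a permutation is, up to signs, a product of six shears along matchings. The rows of each shear split into $O(N/n)$ lines of length at most $n/3$, each parallel to an axis. By (a), the total cost is $O(N)$.

For general $m$, use the classical three-stage routing (Beneš, 1965). Join the source node of each coordinate to its target node. This gives an $m$-regular bipartite multigraph, which has a proper edge coloring with $m$ colors. The permutation then factors into three stages.

1. Within each node, move every coordinate to the channel given by its color.
2. Within each channel, permute the nodes.
3. Within each node, move every coordinate to its target channel.

Stages 1 and 3 cost $N$ each by Lemma 2. In stage 2, the $m$ single-channel networks run in parallel, in layers that are diagonal in the channel index. Its cost is $O(N)$, independently of $m$. ∎

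### B.4 Writing $\kappa$ blocks per layer (Proposition 8)

**A special position.** Since $16\kappa\ge8k$, Proposition 6 applies. Write $R_c=\{r_{c,1},\dots,r_{c,2b}\}$, and fix a label $*$ outside all $R_c$ and different from all $j_p$. Define *row nodes* $\rho^\circ_\alpha(c)$ and *column nodes* $\gamma^\circ_S(p)$, for $c,p\in[h]$, by
$$\rho^\circ_\alpha(c)_a=\begin{cases}r_{c,\alpha_a},&\alpha_a\ne0,\\ *,&\alpha_a=0,\end{cases}\qquad\gamma^\circ_S(p)_a=\begin{cases}j_p,&a\in S,\\ *,&a\notin S.\end{cases}$$
They form $\kappa+2^d-1\le2\kappa$ pairwise disjoint lines.

Let $Y_{\alpha,c,p}$ be the tensor product whose $a$-th factor is $E_{r_{c,\alpha_a}\,j_p}$ if $\alpha_a\ne0$, and $I$ otherwise. By Proposition 6 and Lemma 4, for every fixed $\eta>0$ the family
$$F_\eta=\prod_{c,p}\Big(I+\eta^2\sum_\alpha Y_{\alpha,c,p}\otimes A_{\alpha,c,p}\Big),\qquad A_{\alpha,c,p}\in\mathbb R^{m\times m},$$
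has cost at most $h^2+O(n)$.

Suppose that $Y_{\alpha,c,p}$ has a nonzero entry at a row node $i$ and a column node $j$. For $a\notin\operatorname{supp}\alpha$, we must have $i_a=j_a$. The only label shared by row and column nodes is $*$. So there is exactly one such entry, at
$$(i,j)=\big(\rho^\circ_\alpha(c),\ \gamma^\circ_{\operatorname{supp}\alpha}(p)\big).$$

**Localization.** Give each of the lines above a partner line of length $h$, made of fresh labels. In total, at most $5\kappa h\le n$ labels are used.

Let $G$ be diagonal, with entry $\eta^{-1}$ on row nodes, $\eta$ on column nodes, the reciprocal values on their partners, and $1$ elsewhere. By Lemma 7(b), $G$ and $G^{-1}$ have cost $O(n)$.

Conjugation by $G$ multiplies each entry by at most $\eta^{-2}$ when $\eta\le1$. The matrices $Y_{\alpha,c,p}$ vanish on the rows and columns of partner nodes. Among the remaining entries, the factor $\eta^{-2}$ occurs exactly at pairs of a row node and a column node. The terms of order $\eta^4$ and higher in $F_\eta$ vanish in the limit. Hence, locally uniformly as $\eta\to0$,
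$$GF_\eta G^{-1}\longrightarrow I+\sum_{\alpha,c,p}E_{\rho^\circ_\alpha(c),\,\gamma^\circ_{\operatorname{supp}\alpha}(p)}\otimes A_{\alpha,c,p}.$$
This proves the proposition for the special lines.

**General position.** Truncate each special line to the length of its target line, by setting the unwanted coefficients to zero. Since $6\kappa h\le n$, we can choose pairwise disjoint intermediate lines that are separated from all special and target lines.

Swap every special line with its intermediate line, and then every intermediate line with its target. By Lemma 7(b), the resulting signed permutation and its inverse have cost $O(n)$. Conjugating by it gives the required family. ∎

## Appendix C: Omitted Proofs

### C.1 The lower bound in Theorem 9

Suppose that $T_1,\dots,T_L$ are invertible. Put $\mathbf P_t=T_1\cdots T_t$ and $\mathcal E_t=\mathbf P_{t-1}\mathcal C\,\mathbf P_t^{-1}$. The image of the Jacobian is
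$$(\mathcal E_1+\dots+\mathcal E_L)\,\mathbf P_L.\tag{4}$$
Each $\mathcal E_t$ has dimension $k^dm^2$. Both $\mathcal E_t$ and $\mathcal E_{t+1}$ contain $\mathbf P_t(I\otimes\mathbb R^{m\times m})\mathbf P_t^{-1}$. So the rank is at most $m^2(\kappa L+1)$.

Invertible layers are dense in $\mathcal C$, so this bound holds at all weights. By Sard's theorem, the product map can be onto only if its Jacobian has rank $m^2N^2$ somewhere. Hence $\kappa L^\star+1\ge N^2$. ∎

### C.2 The upper bound in Theorem 9

**Segments and groups.** Let $q=32\kappa$ if $d\ge2$, and $q=\lceil n^{1/3}\rceil$ if $d=1$. Put $h=\lceil n/q\rceil$, so that $h\le n/(16\kappa)$ for large $n$.

Cut every grid line parallel to the first axis into $q$ *segments* of length at most $h$. Collect the segments into *groups* of $\mu=\kappa(2^d-1)$, filling the last group with empty segments if necessary. The number $Q$ of groups satisfies
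$$Q\mu h\le(qn^{d-1}+\mu)h\le N\big(1+q/n+\mu h/N\big).\tag{5}$$
Order the nodes group by group, and the $Nm$ coordinates node by node.

**Shears between two groups.** Take $\kappa$ segments of one group as the lines $\rho_\alpha$. Take $2^d-1$ segments of another group as the lines $\gamma_S$. Apply Proposition 8 once for each of the $2^d-1$ cyclic shifts of the assignment $S\mapsto\gamma_S$. This covers each pair of a chosen row segment and a chosen column segment exactly once.

Shears from one group to another add when they are multiplied. Thus an arbitrary shear between the two groups takes $\mu^2/\kappa$ applications of Proposition 8. Its cost is at most $(\mu^2/\kappa)(h^2+O(n))$.

**Triangular matrices.** Let $U$ be block lower triangular, with identity blocks on the diagonal. Write $U=U'U''$, where $U''$ is the part of $U$ within groups. Then $U'$ is a product of $\binom Q2$ shears between groups. All these factors depend continuously on $U$.

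Next, $U''=\prod_{p=1}^{\mu h}(I+X_p)$, where $X_p$ collects the blocks below the diagonal in the $p$-th column of every group. Each row of $X_p$ has at most one nonzero block, and its row and column nodes are disjoint. Splitting the rows into $O(N/n)$ lines and applying Lemma 7(a) gives cost $O(N)$ for each $p$.

So the family of all $U$ has cost at most
$$\frac{Q^2\mu^2}{2\kappa}\big(h^2+O(n)\big)+O(hN).\tag{6}$$
Reversing the order of the nodes gives the same bound for upper triangular matrices.

**A neighborhood of the target.** The zero matrix is a layer, so let $A$ have rank $r\ge1$. By Gaussian elimination with complete pivoting, there are permutation matrices $\Pi,\Pi'$ such that the first $r$ leading principal minors of $\Pi^{-1}A\Pi'^{-1}$ are nonzero. This remains true when signs in $\Pi$ and $\Pi'$ are changed. By Lemma 7(c), we may therefore assume that both have cost $O(N)$.

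Let $\mathcal M_r$ be the manifold of matrices of rank $r$. Every $A'\in\mathcal M_r$ near $A$ has a factorization
$$A'=\Pi\,U_-(A')\,D(A')\,U_+(A')\,\Pi'$$
that depends continuously on $A'$. Here $U_-$ and $U_+$ are block lower and upper triangular with identity diagonal blocks, and $D$ is block diagonal of rank $r$. To obtain it, take the scalar LDU factorization and move the $m\times m$ diagonal blocks of its outer factors into the middle factor.

By (5), (6) and Lemma 2, the family $A'\mapsto A'$ on this neighborhood has cost at most some $L$, independent of $A$ and $m$, with
$$L\le\frac{N^2}{\kappa}\Big(1+O\Big(\frac qn+\frac hN+\frac n{h^2}\Big)\Big)=\frac{N^2}\kappa+O(e(n)).$$
By Lemma 2, the approximating products can all be chosen to have rank at most $r$.

**Exactness.** Choose a chart $\psi$ of $\mathcal M_r$ inside this neighborhood, with $\psi(A)=0$, whose image contains the closed unit ball $\mathbb B$. Let $F$ be an approximating product of $L$ layers on the compact set $\psi^{-1}(\mathbb B)$.

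The domain of $\psi$ is relatively open in the set of matrices of rank at most $r$. If the approximation is close enough, $F$ therefore takes values in this domain, and
$$\|z-\psi(F(\psi^{-1}(z)))\|\le1\qquad\text{for all }z\in\mathbb B .$$
By Brouwer's theorem, the map $z\mapsto z-\psi(F(\psi^{-1}(z)))$ has a fixed point $z_0\in\mathbb B$. Then $F(\psi^{-1}(z_0))=A$, so $A$ is exactly a product of $L$ layers. ∎

### C.3 Dimension of the function space (Theorem 10)

For $L\ge L^\star$ the product map is onto, so Sard's theorem gives $\delta_m(L)=m^2N^2$. This proves the second case.

For the first case, start with $m=1$. Write $\delta=\delta_1$ and set $\delta(0)=1$. At generic weights, each sum of $s$ consecutive spaces in (4) has dimension $\delta(s)$.

The sums $\mathcal E_1+\dots+\mathcal E_s$ and $\mathcal E_2+\dots+\mathcal E_{s+1}$ both contain $\mathbb RI+\mathcal E_2+\dots+\mathcal E_s$. Hence
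$$\delta(s+1)+\delta(s-1)\le2\delta(s).$$
The increments of $\delta$ are thus nonincreasing integers, and the first equals $\kappa$.

Let $1\le L\le N^2/\kappa-\kappa Ce(n)$, which implies $L\le L^\star$. Suppose that $\delta(L)\le\kappa L$. Then all later increments are at most $\kappa-1$, so
$$N^2=\delta(L^\star)\le\kappa L+(\kappa-1)(L^\star-L)=L+(\kappa-1)L^\star\le N^2-Ce(n).$$
This is a contradiction. Therefore $\delta(L)=\kappa L+1$.

For general $m$, evaluate the Jacobian at the layers $T_t\otimes I_m$, where the $T_t$ are generic single-channel layers. The space (4) is then the single-channel space tensored with $\mathbb R^{m\times m}$. Its dimension is $m^2(\kappa L+1)$, which matches the upper bound from Appendix C.1. ∎
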